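\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Data Shuffling with Unrestricted Storage:
The Complete Four-Worker Tradeoff and New Points Across the Storage Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data shuffling, a master node repeatedly reassigns $N$ data points to $K$ workers, in equal batches, over a broadcast link. The optimal tradeoff between storage and worst-case communication is known when the workers store uncoded pieces of the data. We remove this restriction, for independent and sufficiently long data points and any $N$ divisible by $K$. For $K=4$ workers with equal storage, we determine the whole tradeoff over all codes, linear or not. It has six linear pieces, whereas the uncoded tradeoff has three. For $K=3$, we determine it even when the storage sizes differ. For every $K\geq3$ with equal storage, we show that uncoded storage is strictly suboptimal at every non-integer storage value between $1$ and $K-1$ batches. Our schemes keep their rate over any sequence of shuffles.
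\end{abstract}

\section{Introduction}

Distributed learning algorithms often give each worker a fresh batch of the data-set before every pass. Moving the batches is expensive, and spare storage at the workers can lower the cost. The storage must be filled before the next assignment is known, and it must be refreshed from the same broadcasts that deliver the batches.

Attia and Tandon \cite{AT16} formulated this problem in information theoretic terms and found the optimal worst-case communication for $K=2$ and $K=3$ workers. Their model assumes that the excess storage is \emph{uncoded}. Later work settled every $K$ under an uncoded assumption \cite{AT19,EM}. We ask how far these results can be improved when a worker may store any function of the data. Measuring storage $s$ and rate $r$ in batches, our contributions are as follows:

\noindent$\bullet$ For $K=4$ workers with equal storage, we find the optimal tradeoff over all codes at every storage value. One of its corner points, $(s,r)=(\frac53,\frac43)$, lies even below the curve $r=(K-s)/s$ that passes through the uncoded corner points.

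\noindent$\bullet$ For every $K\geq 3$ with equal storage, we reach that curve at a new point inside each of the intervals $(1,2),\ldots,(K-2,K-1)$. Hence the uncoded optimum is beaten throughout these intervals.

\noindent$\bullet$ For $K=3$, we find the optimal rate over all codes for any three storage sizes. When each worker can hold half of the data-set, the communication drops from the $5N/12$ data points of \cite{AT16} to $N/3$, and it can drop no further.

\textbf{Related Work:}
Coded shuffling was proposed in \cite{Lee}. The case of no excess storage was solved in \cite{AT16b}. The uncoded tradeoff was found for $K\leq4$ in \cite{AT19}, and for all $K$ by Elmahdy and Mohajer \cite{EM}. To our knowledge, \cite{EM} gives the best published worst-case rates.

Coded placement is known to help in the related caching problem \cite{MN}, for small caches \cite{CFL,GV} as well as large ones \cite{VRJ}. The closest analogue of our Theorem~\ref{th:all} is the family of caching schemes of Shao \emph{et al.} \cite{Shao}. Those schemes do not give our rates, because a worker must spend one batch of its storage on data that changes at every iteration, and its next batch may mix points from all the current batches.

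We borrow several ideas from caching. Section~\ref{sec:lift} uses the multicast of \cite{MN}, applied to linear functions of the data as in \cite{WSJTC}. Its placement is designed for fewer users than are present, as in \cite{MT}. Storing generic parities of a larger virtual cache, as in Section~\ref{sec:ach4}, is due to Tian and Chen \cite{TC}. Our converses use symmetrization \cite{Tian}, and they adapt entropy arguments from \cite{MN,YMA,VRJ} to demands that must form a permutation.

\section{System Model}

The data-set $A$ consists of $N=KL$ independent points $x_1,\ldots,x_N$, each uniform on $d$ bits. We write $[n]=\{1,\ldots,n\}$. At time $t$, a partition $(I_1^t,\ldots,I_K^t)$ of $[N]$ into sets of size $L$ assigns the batch $A_k^t=(x_j)_{j\in I_k^t}$ to worker $w_k$. The storage $Z_k^t$ of this worker has at most $s_kLd$ bits, where $1\leq s_k\leq K$, and it must satisfy
\begin{equation}\label{eq:proc}
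H(A_k^t|Z_k^t)=0 .
\end{equation}
The initial contents $Z_k^0$ are otherwise arbitrary functions of $A$. All the maps below may depend on the partitions announced so far, but not on future ones.

\subsection{Data Delivery Phase}
Once the next partition is announced, the master broadcasts a function $X^{t+1}$ of $A$ such that
\begin{equation}\label{eq:dec}
H(A_k^{t+1}|Z_k^t,X^{t+1})=0,\quad \forall k\in[K].
\end{equation}

\subsection{Storage Update Phase}
Each worker then computes its new storage locally:
\begin{equation}\label{eq:upd}
H(Z_k^{t+1}|Z_k^t,X^{t+1})=0,\quad \forall k\in[K].
\end{equation}

\begin{definition}[\textbf{Worst-Case Rate}]
A scheme has rate $r$ if, for every sequence of partitions, every broadcast has at most $rLd$ bits. We denote by $r_K^*(s_1,\ldots,s_K)$ the infimum of $r$ over all $d$ and all schemes, and write $r_K^*(s)$ when every $s_k$ equals $s$.
\end{definition}

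In the notation of \cite{AT16}, $S=sL$ and $R^*_{\textsf{worst-case}}=r^*_KL$. Memory sharing \cite[Claim 1]{AT16} achieves convex combinations of achievable points. We also use the following result of \cite{AT19,EM}: with uncoded storage, the points
\begin{equation}\label{eq:EM}
(s,r)=\Big(p,\frac{K-p}{p}\Big),\quad p\in[K],
\end{equation}
are achievable, and the optimal uncoded rate $r_K^{\mathsf u}(s)$ is their piecewise linear interpolation.

\begin{claim}\label{cl:static}
Let $f_k$ be a linear function of $A$ that does not depend on time. Suppose $Z_k^t$ is a basis of the linear forms in $(A_k^t,f_k(A))$ for all $t$. Then (\ref{eq:proc}) holds, and (\ref{eq:dec}) implies (\ref{eq:upd}).
\end{claim}
\begin{proof}
The old storage gives $A_k^t$ and $f_k(A)$, and the delivery phase gives $A_k^{t+1}$.
\end{proof}

All our new schemes have this form, so it suffices to serve one arbitrary shuffle $(I_k)\to(I_k')$. By linearity, (\ref{eq:dec}) holds if the new batch of $w_k$ is zero whenever its storage and the broadcast are zero.

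We construct the schemes over the algebraic closure $\F$ of $\F_2$. A property is \emph{generic} if it holds on a nonempty Zariski-open subset of the vector space of choices. Finitely many generic properties can be met at once. There are finitely many shuffles, so all the coefficients lie in one finite field $\F_{2^e}$, and the scheme runs on $e$-bit symbols.

\section{Main Results}

The following statements hold for every $N$ divisible by $K$.

\begin{theorem}\label{th:all}
For $K\geq3$ workers with equal storage, the points
\begin{equation}\label{eq:family}
(s,r)=\Big(\frac{pK}{K-1},\frac{K-1-p}{p}\Big),\quad p\in[K-2],
\end{equation}
are achievable. Consequently, $r_K^*(s)<r_K^{\mathsf u}(s)$ for every non-integer $s$ with $1<s<K-1$.
\end{theorem}

\begin{theorem}\label{th:three}
For $K=3$ workers with $1\leq s_1\leq s_2\leq s_3\leq3$,
\begin{equation}\label{eq:three}
r_3^*=\max\Big\{4-s_1-s_2,\ \frac{5-s_1-s_2}{2},\ \frac{3-s_1}{2}\Big\}.
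\end{equation}
\end{theorem}

\begin{theorem}\label{th:four}
For $K=4$ workers with equal storage,
\begin{equation}
r_4^*(s)=\begin{cases}
6-3s, & 1\leq s\leq 4/3,\\
14/3-2s, & 4/3\leq s\leq 5/3,\\
3-s, & 5/3\leq s\leq2,\\
(10-3s)/4, & 2\leq s\leq 8/3,\\
(11-3s)/6, & 8/3\leq s\leq3,\\
(4-s)/3, & 3\leq s\leq4 .
\end{cases}
\end{equation}
\end{theorem}

At the corner points, the four-worker tradeoff compares with the uncoded one as follows:
\[
\begin{array}{c|ccccccc}
s&1&4/3&5/3&2&8/3&3&4\\ \hline
r_4^{\mathsf u}&3&7/3&5/3&1&5/9&1/3&0\\
r_4^*&3&2&4/3&1&1/2&1/3&0
\end{array}
\]
The third corner has excess storage $\frac23$ and rate $\frac43$. The same pair is a corner of the outer bound for caching with three files and three users \cite{Tian}, where no linear code attains it \cite{CX}. In shuffling, the batch that each worker already holds makes it attainable.

For equal storage, Theorem~\ref{th:three} reads
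\[
R^*_{\textsf{worst-case}}=\max\Big\{\frac{4N}{3}-2S,\ \frac{5N}{6}-S,\ \frac{N-S}{2}\Big\}.
\]
This is strictly below \cite[Theorem 2]{AT16} for $\frac N3<S<\frac{2N}{3}$, so the uncoded assumption made there cannot be dropped.

\begin{example}[$N=K=3$, $s=\frac32$]\normalfont
Write each of three two-bit points $a,b,c$ as a binary triple with zero sum, so that any two coordinates determine the point. Workers $w_1,w_2,w_3$ hold $a,b,c$, and $w_k$ also stores $a_k+b_k+c_k$. To assign them $b,c,a$, the master sends $(c_1+a_2,\ a_2+b_3)$. Worker $w_1$ knows $a_2$, so it learns $c_1$ and $b_3$, and its parity then gives $b_1$. The other workers and the opposite cycle are symmetric. A swap of two points is served by their sum. The parities never change, and the rate is $1$, against $r_3^{\mathsf u}(\frac32)=\frac54$.
\end{example}

\section{Proof of Theorem \ref{th:all} (Any Number of Workers)}

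Put $n=K-1$. Let $V$ be a vector space of dimension $K-2$, and choose $\phi_1,\ldots,\phi_K\in V^*$ so that any $K-2$ of them are independent. Let $\Omega=(\F^n)^N$. For $J\subseteq[N]$, let $\Omega(J)$ consist of the vectors $y\in\Omega$ with $y_j=0$ for all $j\notin J$.

\begin{remark}[\textbf{Idea of the scheme}]\normalfont
We first build the case $p=1$. There the broadcast has $K-2$ blocks, and $w_k$ needs only one combination of them, whose coefficients $\phi_k$ do not depend on the shuffle. This property lets us combine the scheme with a multicast of any order $p$.
\end{remark}

\subsection{The Stored Parities}

We use Rado's theorem \cite{Rado} in the following form. If subspaces $T_k$ and nonnegative integers $d_k$ satisfy $\dim\sum_{k\in B}T_k\geq\sum_{k\in B}d_k$ for every index set $B$, then the $T_k$ have subspaces of dimensions $d_k$ whose sum is direct.

\begin{lemma}\label{lem:base}
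There are linear maps $P_1,\ldots,P_K:\Omega\to\F^L$ with the following property. For every shuffle $(I_k)\to(I'_k)$, each space
\[
M_k=\Omega([N]\setminus I_k)\cap\ker P_k
\]
has dimension $(n^2-1)L$, and there is a linear map $\Xi:V^*\otimes\Omega\to\F^{nL}$ such that, for all $k$ and all $y\in M_k$,
\begin{equation}\label{eq:base}
\Xi(\phi_k\otimes y)=0\ \Longrightarrow\ y_j=0\quad\forall j\in I'_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $M'_k=M_k\cap\Omega([N]\setminus I_k')$ and $c=(n^2-n-1)L$.

\emph{Step 1.} Fix a shuffle and an index $i$. We show that, for generic $P_1,\ldots,P_K$, we have $\dim M_i=(n^2-1)L$, and there are $c$-dimensional subspaces $C_k\subseteq M_k'$, $k\neq i$, such that the sum
\begin{equation}\label{eq:direct}
(\phi_i\otimes M_i)+\sum_{k\neq i}(\phi_k\otimes C_k)
\end{equation}
is direct.

Set $J_i=[N]\setminus I_i$ and $d_i=(n^2-1)L=n|J_i|-L$. For $k\neq i$, set $J_k=[N]\setminus(I_k\cup I'_k)$, $o_k=|I_k\cap I'_k|$, and $d_k=c$. Since $|J_k|=(n-1)L+o_k$, we have $d_k=n|J_k|-L-no_k$.

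We check Rado's condition for $T_k=\phi_k\otimes\Omega(J_k)$. Given $B\subseteq[K]$, let $b_j$ be the number of $k\in B$ with $j\in J_k$. The current holder of $x_j$ is never counted, so $b_j\leq n$. Let $h$ be the number of $j$ with $b_j=n$. By the choice of the $\phi_k$,
\[
\dim\sum_{k\in B}T_k=n\sum_{j}\min(b_j,n-1)=n\sum_{k\in B}|J_k|-nh .
\]
The condition therefore becomes
\begin{equation}\label{eq:rado}
nh\leq|B|L+n\sum_{k\in B\setminus\{i\}}o_k .
\end{equation}
There are three cases.
\begin{itemize}
\item If $|B|<n$, then $h=0$.
\item If $|B|=n$, then $b_j=n$ forces $x_j$ to be held by the one worker outside $B$. Hence $h\leq L$.
\item If $|B|=K$, then $b_j=n$ forces either $j\in I_i'$, or $j\in I_k\cap I'_k$ for some $k\neq i$. Hence $h\leq L+\sum_{k\neq i}o_k$.
\end{itemize}
In each case (\ref{eq:rado}) holds. We obtain subspaces $U_k\subseteq\Omega(J_k)$ of dimension $d_k$ such that $\sum_k\phi_k\otimes U_k$ is direct.

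Since $d_k\leq\dim\Omega(J_k)-L$, we can choose $P_k$ to vanish on $U_k$ and to have rank $L$ on $\Omega(J_k)$. For this choice, $M_i=U_i$ and $U_k\subseteq M'_k$ for $k\neq i$, so the assertion holds with $C_k=U_k$. By Cramer's rule, bases of the $U_k$ extend to vectors of $\Omega(J_k)\cap\ker P_k$ that are regular functions of $P_k$ near this choice. Their joint independence after tensoring with the $\phi_k$ is an open condition, and so is each rank condition. Hence the assertion is generic.

\emph{Step 2.} Fix $P_1,\ldots,P_K$ satisfying Step 1 for all shuffles and all $i$. Given a shuffle, let $C_k$ be spanned by $c$ generic vectors of $M_k'$, for every $k\in[K]$. By Step 1, each $C_k$ has dimension $c$, and (\ref{eq:direct}) is direct for all $i$ at once.

Put $C=\sum_k\phi_k\otimes C_k$. Then $(\phi_i\otimes M_i)\cap C=\phi_i\otimes C_i$, so the image of $\phi_i\otimes M_i$ in $(V^*\otimes\Omega)/C$ has dimension $(n^2-1)L-c=nL$. A generic linear map from this quotient to $\F^{nL}$ is injective on all $K$ images. Let $\Xi$ be the induced map on $V^*\otimes\Omega$. If $y\in M_i$ and $\Xi(\phi_i\otimes y)=0$, then $y\in C_i\subseteq M_i'$, which is (\ref{eq:base}).
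\end{proof}

\subsection{Achievability for Every $p$}\label{sec:lift}

Let $E=\Lambda^{p-1}V$, which has dimension $D=\binom{n-1}{p-1}$. We regard each data point as an element of $\F^n\otimes E$. The data-set is then an element $x\in\Omega\otimes E$, and a batch has $nDL$ symbols.

Let $\iota_k$ denote contraction with $\phi_k$ on the exterior algebra of $V$, so that
\begin{equation}\label{eq:leib}
\iota_k(v\wedge\omega)=\phi_k(v)\,\omega-v\wedge\iota_k\omega,\quad v\in V.
\end{equation}
Its kernel on $E$ is $E_k=\Lambda^{p-1}(\ker\phi_k)$, which has dimension $\binom{n-2}{p-1}=D\,\frac{n-p}{n-1}$.

\noindent\underline{\textbf{Storage and Update:}} We apply Claim~\ref{cl:static} with
\[
f_k(x)=\big((1\otimes\iota_k)x,\ (P_k\otimes1)x\big).
\]
The storage of $w_k$ is zero exactly on $M_k\otimes E_k$, which has dimension $K(n-p)DL$. Its size in batches is therefore
\[
s=K-\frac{K(n-p)}{n}=\frac{pK}{K-1}.
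\]

\noindent\underline{\textbf{Data Delivery:}} Let $(v_a)$ and $(v_a^*)$ be dual bases of $V$ and $V^*$. With $\Xi$ from Lemma~\ref{lem:base}, define $G_ay=\Xi(v_a^*\otimes y)$ and $\Xi_ky=\Xi(\phi_k\otimes y)$. Then $\Xi_k=\sum_a\phi_k(v_a)G_a$. The master sends
\[
X=\sum_a\big(G_a\otimes(v_a\wedge\cdot)\big)x\ \in\ \F^{nL}\otimes\Lambda^pV .
\]
The rate is $\binom{n-1}{p}/D=(n-p)/p$.

Suppose that $x\in M_k\otimes E_k$ and $X=0$. By (\ref{eq:leib}),
\[
0=(1\otimes\iota_k)X=(\Xi_k\otimes1)x .
\]
Thus $x\in(M_k\cap\ker\Xi_k)\otimes E_k$, and the new batch of $w_k$ is zero by (\ref{eq:base}). This proves that (\ref{eq:family}) is achievable.

The points (\ref{eq:EM}) and (\ref{eq:family}) all lie on the strictly convex curve $r=K/s-1$, and $p<pK/(K-1)<p+1$. So the $p$th new point is strictly below the chord $r_K^{\mathsf u}$ on $[p,p+1]$. Memory sharing with the two ends of this chord gives a strict improvement on all of $(p,p+1)$, which completes the proof.

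\section{Proof of Theorem \ref{th:three} ($K=3$ Workers)}

\subsection{Achievability for $K=3$ Workers}

We may lower $s_3$ to $s_2$. The right side of (\ref{eq:three}) is affine on each of three polygons in the $(s_1,s_2)$ triangle: $\{s_1+s_2\leq3\}$, $\{s_1+s_2\geq3,\ s_2\leq2\}$, and $\{s_2\geq2\}$. By memory sharing, it suffices to achieve their vertices:
\[
\begin{array}{c|cccccc}
s_1&1&3/2&2&3&1&1\\
s_2&1&3/2&2&3&2&3\\ \hline
r&2&1&1/2&0&1&1
\end{array}
\]
The first four come from (\ref{eq:EM}) and Theorem~\ref{th:all}, and the sixth follows from the fifth.

For the fifth, let each point be one symbol. Worker $w_1$ stores only its batch. Workers $w_2$ and $w_3$ each add $L$ fixed generic linear combinations of the data-set. The master pairs each point entering the batch of $w_1$ with a distinct point leaving it. It sends the sum of each pair, together with the points that $w_1$ keeps. These $L$ symbols serve $w_1$.

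The broadcast has rank $L$ on the coordinates $I_1$. So for $k\in\{2,3\}$, the broadcast and the old batch of $w_k$ vanish together on a space of dimension $L$. The generic combinations stored by $w_k$ are injective on this space for every shuffle. Hence $w_k$ decodes the whole data-set, and Claim~\ref{cl:static} gives the update.

\subsection{Converse for $K=3$ Workers}\label{sec:conv3}

The following notation applies to any $K$. Fix a scheme of rate $r$, drop the time index $t=0$, and measure entropy in units of $Ld$ bits. For a permutation $\pi$ of $[K]$, let $X_\pi$ be the broadcast that gives each $w_k$ the batch $A_{\pi(k)}$. By (\ref{eq:proc}), $H(Z_k|A_k)\leq s_k-1$.

Now let $K=3$ and $\pi(k)=k+1 \bmod 3$. Since $(Z_1,X_\pi,X_{\pi^{-1}})$ determines $A$, we have $s_1+2r\geq3$. Next, $(Z_1,X_\pi)$ determines $A_1$ and $A_2$, and adding $Z_2$ gives $A_3$. Therefore
\[
3\leq H(Z_1,X_\pi)+H(Z_2|A_2)\leq s_1+r+s_2-1 .
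\]
Finally,
\begin{align}
s_1+s_2+2r&\geq H(Z_1,X_\pi)+H(Z_2,X_{\pi^{-1}})\nonumber\\
&\overset{(a)}{\geq}H(Z_1,Z_2,X_\pi,X_{\pi^{-1}})+H(A_1,A_2)\nonumber\\
&\overset{(b)}{=}H(A)+2,\label{eq:pair}
\end{align}
where $(a)$ is submodularity, as each pair determines $(A_1,A_2)$, and $(b)$ holds because the four variables determine $A$. With $H(A)=3$, these are the three bounds in (\ref{eq:three}).

\section{Proof of Theorem \ref{th:four} ($K=4$ Workers)}

Every step except the bound (\ref{eq:c6}) works for any $K\geq4$, and we present it in that generality. As before, $n=K-1$.

\subsection{Achievability for $K=4$ Workers}\label{sec:ach4}

Six of the seven corners come from (\ref{eq:EM}) and Theorem~\ref{th:all}. The remaining corner is the case $K=4$ of
\begin{equation}\label{eq:extra}
(s,r)=\Big(\frac{K+1}{K-1},\frac{(K-2)^2}{K-1}\Big).
\end{equation}
We regard each data point as a vector in the $n$-dimensional space $W=\{v\in\F^K:\sum_av_a=0\}$. By \emph{row $k$} of a list of points we mean the list of their $k$th coordinates. Let $e_1,\ldots,e_K$ be the standard basis of $\F^K$.

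\begin{lemma}\label{lem:layer}
For $K\geq4$ and every permutation $\pi$ of $[K]$, there is a subspace $C\subseteq W^K$ of dimension at least $3K-4$ with the following property. For every $k$, on the space $\{x\in C:x_k=0\}$:
\begin{enumerate}
\item row $k$ ranges over a space of dimension at most $2$;
\item if row $k$ is zero, then $x_{\pi(k)}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We count fixed points as cycles.

\noindent$\bullet$ \textbf{Case 1:} \emph{$\pi$ has at least three cycles.}
Split $[K]$ into three nonempty $\pi$-invariant sets, and let $C$ consist of the lists that are constant on each set. Its dimension is $3K-3$. If $x_k=0$, then $x$ vanishes on the set containing $k$ and $\pi(k)$. Each of the other two sets contributes one dimension to row $k$.

\noindent$\bullet$ \textbf{Case 2:} \emph{$\pi$ has two cycles.}
For each cycle $Q$ we define a space $C^Q$ of dimension $|Q|+K-2$, supported on the positions in $Q$. If $|Q|=1$, it is all of $W$ at that position. Otherwise, choose a hyperplane $W_0$ of $W$ that contains no $e_a-e_b$ with $a\neq b$. Let $C^Q$ be spanned by the lists that are constant on $Q$ with value in $W_0$, and by the lists $g_a$, $a\in Q$, where $g_a$ equals $e_a-e_{\pi(a)}$ at position $\pi(a)$ and zero elsewhere.

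In the latter case, for $k\in Q$, the equation $x_k=0$ forces both the constant and the coefficient of $g_{\pi^{-1}(k)}$ to vanish. Applying this to all $k\in Q$ gives the stated dimension. Among the remaining generators, only $g_k$ contributes to row $k$ or to position $\pi(k)$. If $Q=\{k\}$, then $x_k=0$ leaves nothing. For $k\notin Q$, row $k$ is constant on $Q$, so it has dimension at most one. The direct sum of the two spaces $C^Q$ therefore has dimension $3K-4$ and satisfies both conditions.

\noindent$\bullet$ \textbf{Case 3:} \emph{$\pi$ has one cycle.}
Relabel so that $\pi(k)=k+1$, with indices modulo $K$. For $a\in[K]$ and $\ell\in\{1,2\}$, let $g_{a,\ell}$ equal $e_a-e_{a+\ell}$ at positions $a+1,\ldots,a+\ell$ and zero elsewhere. The lists that are nonzero at position $k$ are $g_{k-1,1}$, $g_{k-1,2}$ and $g_{k-2,2}$. Their values there are
\[
e_{k-1}-e_k,\qquad e_{k-1}-e_{k+1},\qquad e_{k-2}-e_k ,
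\]
which are independent because $K\geq4$. Choose $W_0\subseteq W$ of dimension $K-4$ that is complementary to their span for every $k$. Let $C$ be spanned by all the $g_{a,\ell}$ and by the constant lists with value in $W_0$.

The equation $x_k=0$ forces the constant and the coefficients of these three lists to vanish. Applying this to all $k$ gives $\dim C=2K+(K-4)$. Among the remaining generators, only $g_{k,1}$ and $g_{k,2}$ have a nonzero row $k$, which proves the first condition. If row $k$ is zero, then its entries at positions $k+2$ and $k+1$ show in turn that the coefficients of $g_{k,2}$ and $g_{k,1}$ vanish. No remaining generator is nonzero at position $k+1$, which proves the second condition.
\end{proof}

\noindent\underline{\textbf{Storage and Update:}} We apply Claim~\ref{cl:static}, where $f_k$ consists of $2L$ generic linear combinations of row $k$ of the whole data-set. The storage is at most $(nL+2L)/(nL)=(K+1)/(K-1)$.

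\noindent\underline{\textbf{Data Delivery:}} Join the old holder of each point to its new holder. This gives an $L$-regular bipartite multigraph, which splits into $L$ perfect matchings by K\H{o}nig's theorem. Each matching is a list of $K$ points, indexed by their old holders, in which $w_k$ needs the point $\pi(k)$ for some permutation $\pi$. The master sends each list modulo its space $C$ from Lemma~\ref{lem:layer}. This takes at most $Kn-(3K-4)=(K-2)^2$ symbols per list, which is the rate in (\ref{eq:extra}).

Suppose the broadcast and the storage of $w_k$ are zero. By the first condition of Lemma~\ref{lem:layer}, row $k$ of the data-set lies in a space of dimension at most $2L$ that depends only on the shuffle and on $k$. The generic combinations in $f_k$ are injective on each of these finitely many spaces, so row $k$ is zero. By the second condition, the new batch is zero. Hence (\ref{eq:extra}) is achievable.

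\subsection{Converse for $K=4$ Workers}

We use the notation of Section~\ref{sec:conv3} and prove that
\begin{align}
(K-1)s+r&\geq2K-2,\label{eq:c1}\\
(K-2)s+r&\geq2K-3-\tfrac1{K-1},\label{eq:c2}\\
s+(K-1)r&\geq K,\label{eq:c3}\\
(K-1)s+(K-1)(K-2)r&\geq K^2-K-1,\label{eq:c4}\\
(K-1)s+(K-2)^2r&\geq K^2-K-2,\label{eq:c5}
\end{align}
and, for $K=4$ only,
\begin{equation}\label{eq:c6}
s+r\geq3 .
\end{equation}

\begin{remark}[\textbf{Symmetrization}]\normalfont
A permutation $\sigma$ of $[K]$ relabels the variables by $A_k\mapsto A_{\sigma(k)}$, $Z_k\mapsto Z_{\sigma(k)}$ and $X_\pi\mapsto X_{\sigma\pi\sigma^{-1}}$. From now on, $H$ denotes entropy averaged over all $K!$ relabelings. This average is invariant under relabeling. It still obeys the Shannon inequalities, the size bounds, and every functional dependence used below. The batches remain independent, each of entropy one.
\end{remark}

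\emph{Proof of (\ref{eq:c1}), (\ref{eq:c2}) and (\ref{eq:c6}).}
Let $\pi(k)=k+1\bmod K$. For $j\geq2$, the variables $X_\pi,Z_1,\ldots,Z_{j-1}$ determine $A_1,\ldots,A_j$. By the chain rule,
\begin{equation}\label{eq:chain}
K\leq r+s+\sum_{j=2}^{n}H(Z_j|Z_{[j-1]},A_{[j]}).
\end{equation}
Each term of the sum is at most $s-1$, which gives (\ref{eq:c1}). The last term also satisfies
\[
H(Z_n|Z_{[n-1]},A_{[n]})\overset{(a)}{\leq}\frac1nH(Z_{[n]}|A_{[n]})\overset{(b)}{\leq}\frac1n,
\]
where $(a)$ holds because, by symmetry, it is the smallest term in the chain rule for $H(Z_{[n]}|A_{[n]})$, and $(b)$ holds because only $A_K$ is unknown. Using this bound in (\ref{eq:chain}) gives (\ref{eq:c2}).

When $K=4$, the pair $(Z_2,X_\pi)$ determines $A_3$, and the pair $(Z_1,X_{\pi^{-1}})$ determines $A_4$. So (\ref{eq:pair}) remains valid with $H(A)=4$, and it gives (\ref{eq:c6}).

\emph{Proof of (\ref{eq:c3}).}
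Let $u=K-s$, and let $q=H(A_j|Z_k)$, which is the same for all $j\neq k$. If $\pi(k)\neq k$, then (\ref{eq:dec}) gives
\begin{equation}\label{eq:resid}
0\leq H(X_\pi|Z_k,A_{\pi(k)})=H(X_\pi|Z_k)-q\leq r-q .
\end{equation}
Hence $u\leq H(A|Z_k)\leq nq\leq nr$, which is (\ref{eq:c3}).

The last two bounds rest on the following lemma.

\begin{lemma}\label{lem:step}
Let $B\subseteq[K]$, and let $\mathcal X$ be a family of $m$ broadcasts $X_\pi$, each with $\pi(k)\in B\setminus\{k\}$. If $Y$ is a family of broadcasts such that $(Z_k,A_B,Y)$ determines $A$, then
\[
u\leq|B\setminus\{k\}|\,q+m(r-q)+H(Y|\mathcal X,A_B).
\]
\end{lemma}
\begin{proof}
We have
\[
u\leq H(A|Z_k)\leq H(A_B|Z_k)+H(\mathcal X|Z_k,A_B)+H(Y|\mathcal X,A_B).
\]
Bound the first term on the right one batch at a time, and apply (\ref{eq:resid}) to each member of $\mathcal X$.
\end{proof}

\emph{Proof of (\ref{eq:c4}).}
Take $B=[n]$. For $k\in B$, let $Y_k$ be the broadcast for the cyclic shift that gives $A_K$ to $w_k$. It gives every other $w_l$, $l\in B$, a batch indexed by $B\setminus\{l\}$. Apply Lemma~\ref{lem:step} to $w_k$ with $\mathcal X=(Y_1,\ldots,Y_{k-1})$ and $Y=Y_k$, and sum over $k\in B$. The conditional entropies add up to $H(Y_1,\ldots,Y_n|A_B)\leq1$. Therefore
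\[
nu\leq n(n-1)q+\tbinom n2(r-q)+1\leq n(n-1)r+1,
\]
where the last step uses $q\leq r$. This is (\ref{eq:c4}).

\emph{Proof of (\ref{eq:c5}).}
Take $B=[b]$ with $b=K-2\geq2$. Let $\rho$ swap $K-1$ with $K$ and permute $B$ cyclically, and put $Y_0=X_\rho$. For $k\in B$ and $j\in\{K-1,K\}$, modify $\rho$ by exchanging the demands of $w_k$ and $w_{\rho^{-1}(j)}$. Let $Y_k$ consist of the two resulting broadcasts. They give $w_k$ the batches $A_{K-1}$ and $A_K$, while every other $w_l$, $l\in B$, still receives $A_{\rho(l)}$.

We apply Lemma~\ref{lem:step} first to $w_{K-1}$ with $\mathcal X$ empty. We then apply it to each $w_k$, $k\in B$, with the $2k-1$ broadcasts $\mathcal X=(Y_0,\ldots,Y_{k-1})$. This gives
\begin{align*}
u&\leq bq+H(Y_0|A_B),\\
u&\leq(b-1)q+(2k-1)(r-q)+H(Y_k|Y_0,\ldots,Y_{k-1},A_B).
\end{align*}
The conditional entropies add up to at most $H(A|A_B)=2$. Summing the $b+1$ inequalities yields
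\[
(b+1)u\leq b^2q+b^2(r-q)+2=b^2r+2,
\]
which is (\ref{eq:c5}).

For $K=4$, the bounds (\ref{eq:c1}), (\ref{eq:c2}), (\ref{eq:c6}), (\ref{eq:c5}), (\ref{eq:c4}) and (\ref{eq:c3}), in this order, are the six lines of Theorem~\ref{th:four}. This completes the proof.

\begin{remark}[\textbf{More than four workers}]\normalfont
For every $K\geq4$, the lines (\ref{eq:c1}) and (\ref{eq:c2}) join the achievable points at $s=1,\frac K{K-1},\frac{K+1}{K-1}$. The lines (\ref{eq:c5}), (\ref{eq:c4}) and (\ref{eq:c3}) join those at $s=K-2,\frac{K(K-2)}{K-1},K-1,K$. Hence the same proof determines $r_K^*(s)$ for $s\leq\frac{K+1}{K-1}$ and for $s\geq K-2$. In particular, uncoded storage is optimal on $[K-1,K]$, so the range of the strict gain in Theorem~\ref{th:all} cannot be extended beyond $K-1$.
\end{remark}

\section{Conclusions}

We determined the worst-case shuffling tradeoff over all codes for three workers with any storage sizes, and for four workers with equal storage. In these cases linear codes are optimal, and the normalized tradeoff does not depend on $N$. The storage update also costs nothing there, since our converses concern a single iteration. For every $K\geq3$ with equal storage, coding the storage helps at every non-integer value between $1$ and $K-1$ batches. Our general constructions use generic coefficients, and we have not optimized the field size. For $K\geq5$, the tradeoff for $\frac{K+1}{K-1}<s<K-2$ remains open, including whether the uncoded corner points in that range can be beaten.

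\begin{thebibliography}{99}
\bibitem{AT16} M. A. Attia and R. Tandon, ``Information theoretic limits of data shuffling for distributed learning,'' in \emph{Proc. IEEE GLOBECOM}, 2016. arXiv:1609.05181.
\bibitem{AT19} M. A. Attia and R. Tandon, ``Near optimal coded data shuffling for distributed learning,'' \emph{IEEE Trans. Inf. Theory}, 2019. arXiv:1801.01875.
\bibitem{EM} A. Elmahdy and S. Mohajer, ``On the fundamental limits of coded data shuffling for distributed machine learning,'' \emph{IEEE Trans. Inf. Theory}, 2020. arXiv:1807.04255.
\bibitem{Lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, 2018. arXiv:1512.02673.
\bibitem{AT16b} M. A. Attia and R. Tandon, ``On the worst-case communication overhead for distributed data shuffling,'' in \emph{Proc. Allerton Conf.}, 2016. arXiv:1609.09823.
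\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, 2014. arXiv:1209.5807.
\bibitem{CFL} Z. Chen, P. Fan, and K. B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, 2016.
\bibitem{GV} J. G\'omez-Vilardeb\'o, ``Fundamental limits of caching: Improved bounds with coded prefetching,'' arXiv:1612.09071.
\bibitem{VRJ} K. P. Vijith Kumar, B. K. Rai, and T. Jacob, ``The exact rate memory tradeoff for large caches with coded placement,'' arXiv:2101.09785.
\bibitem{Shao} S. Shao, J. G\'omez-Vilardeb\'o, K. Zhang, and C. Tian, ``On the fundamental limits of coded caching systems with restricted demand types,'' \emph{IEEE Trans. Commun.}, 2021.
\bibitem{WSJTC} K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2021.
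\bibitem{MT} Y. Ma and D. Tuninetti, ``On coded caching systems with offline users,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{TC} C. Tian and J. Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Tian} C. Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, 2018. arXiv:1611.00024.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, 2019. arXiv:1702.04563.
\bibitem{CX} D. Cao and Y. Xu, ``Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case,'' arXiv preprint.
\bibitem{Rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, 1942.
\end{thebibliography}

\end{document}
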